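# A log\* Law for the Correction Depth of Adaptive Screening on Random Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Screened HardNet++ corrects a neural-network output using only the constraints that are violated or lie within a margin of their bounds. In experiments it needs far fewer iterations than the unscreened layer, yet both have the same convergence guarantee. We determine how the margin affects the number of iterations for $m=\Theta(n)$ affine inequalities in $n$ variables, with a Gaussian Jacobian independent of the initial constraint values and with undamped steps. In a subcritical regime, described by an explicit recursion, a positive margin gives exact feasibility after $\log^*n+O(1)$ steps, where $\log^*$ is the iterated logarithm. This is optimal up to an additive constant among all algorithms that leave a fixed fraction of the Jacobian rows unread. A zero margin needs order $\log\log n$ steps. For nearly feasible raw outputs, we find a sharp threshold when the number $N$ of retained rows crosses $n$. Above it, convergence is only linear, with factor close to $1-n/N$. A two-phase variant attains depth $\log^*n+O(1)$ at every constraint density below the feasibility threshold. Finally, under a rank condition, we give a local bound for independent sub-Gaussian nonlinear constraints with damping and batches, provided retained rows are never released.

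## 1. Introduction

Learned surrogates for optimization and control are useful only if their predictions respect the constraints of the problem. Hard-constrained networks therefore end with a layer that corrects the raw output. When this layer is iterative, its depth largely determines both inference time and training memory.

For affine constraints with independent rows, HardNet (Min and Azizan, 2024) needs one step. With more constraints than variables, DC3 (Donti et al., 2021) and FSNet (Nguyen and Donti, 2025) iteratively reduce a violation penalty, while HardNet++ (Goertzen et al., 2026a) repeatedly solves a damped linearization of all constraints. Screened HardNet++ (Goertzen et al., 2026b) omits the inequalities whose slack exceeds a margin $\delta$. On an optimal power flow benchmark, 100 screened iterations performed about as well as 500 unscreened ones. At equal depth, inference time fell only from 7.5 ms to 6.1 ms, so most of the saving came from the iteration count.

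Existing theory does not explain this saving. Goertzen et al. (2026b) prove a linear rate that does not depend on $\delta$. Local results for Levenberg–Marquardt methods (Yamashita and Fukushima, 2001) have been applied to correction layers with a fixed active set (Aebersold et al., 2026). In a large problem, however, each correction violates constraints that were previously satisfied, and the depth depends on how quickly this cascade ends.

We solve the cascade exactly for undamped steps on Gaussian affine constraints. While at most $n$ rows are retained, the omitted constraint values follow Gaussian random walks with a common random step variance (Proposition 1). Suppose a step has squared length $t$. Without a margin, the next step has squared length roughly $t^{3/2}$. With a margin, an omitted constraint must cross a gap of width $\delta$ to become violated, and the next squared length is at most $e^{-c/t}$. In the subcritical regime, this gives depth $\log^*n+O(1)$ (Theorem 2). If the raw output is nearly feasible and the margin retains too many rows, convergence instead becomes linear (Theorem 3).

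We then show that no other selection rule or update improves the depth by more than a constant, if a fixed fraction of the rows stays unread (Theorem 4). Two further results relax the assumptions. Theorem 5 removes subcriticality by adding an initial phase of bounded length. Theorem 6 gives a local upper bound for nonlinear, non-Gaussian constraints. To our knowledge, these are the first matching upper and lower bounds on the depth of constraint screening for random systems.

Several ingredients have precedents. The zero-margin step is the direction used by Han (1980). Ulbrich (2003) derives superlinear orders for semismooth Newton methods from the measure of a near-active set, which is the mechanism behind our exponent $3/2$. Lovett and Meka (2015) freeze nearly tight constraints and count them with Gaussian tails, although their walk takes many small random steps. Lyubarskii and Vershynin (2010) obtain linear convergence of a truncation iteration from restricted norm bounds. We use the Gaussian conditioning method of Bolthausen (2014). State evolutions beyond first-order methods appear in Celentano et al. (2025) for smooth saddle-point updates and in Zhang and Li (2026) for iterated linear programs. Tower recursions also underlie the $\log^*$ bounds for parallel load balancing of Lenzen and Wattenhofer (2011).

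**Notation and conventions.** Norms are Euclidean for vectors and spectral for matrices. We write $x_+$ for the componentwise positive part, $A_S$ for the rows of $A$ indexed by $S$, and $A^\dagger$ for the pseudoinverse. Set $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=e^{\operatorname{tow}(k)}$, and let
$$\log^*n=\min\{k:\operatorname{tow}(k)\ge n\}.$$
An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Constants may depend on fixed model parameters but not on $n$. We use standard Gaussian concentration, singular-value and net bounds as found in Vershynin (2018).

## 2. Screened HardNet++ Background

Consider inequalities $c(y)\le0$, where $c:\mathbb R^n\to\mathbb R^m$ has Jacobian $J$, and let $r(y)=c(y)_+$. Starting from the raw output $y_0$, Screened HardNet++ with unit screening scales computes
$$
S_k=\{j:c_j(y_k)\ge-\delta\},\qquad
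y_{k+1}=y_k-J_{S_k}^\top\big(J_{S_k}J_{S_k}^\top+\varepsilon I\big)^{-1}r_{S_k},
\tag{1}
$$
with $J$ and $r$ evaluated at $y_k$. The step tries to move each violated constraint to its bound while keeping the other retained constraints at their current values. The choice $\delta=\infty$ is unscreened HardNet++. The choice $\delta=0$ is the Levenberg–Marquardt step, with rows at their bounds retained.

### 2.1 Random constraint model

Until Section 5.2, we place the origin at the raw output and take
$$
c(y)=z+Ay,\qquad y_0=0,
$$
where $z\in\mathbb R^m$ is deterministic and $A$ has independent $N(0,1)$ entries. By conditioning, $z$ may also be random and independent of $A$. We use the limit $\varepsilon\downarrow0$ of the step in (1),
$$
y_{k+1}=y_k-A_{S_k}^\dagger\, r_{S_k}(y_k).
\tag{2}
$$
The *correction depth* is $K_\delta=\inf\{k:r(y_k)=0\}$. It refers to exact feasibility and involves no tolerance.

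**Assumption P.** We have $m/n\to\alpha\in(1,\infty)$. The empirical distribution of the entries of $z$ converges weakly, together with its second moment, to an atomless law $\nu$ with finite second moment and $\nu((0,\infty))>0$.

Under this assumption, the raw output violates a positive fraction of the constraints.

## 3. Correction Depth of Screened HardNet++

### 3.1 An exact description of the iteration

Let $g_{k,j}$ and $g'_{k,i}$ be independent standard Gaussians, and put $\chi_k^2(\ell)=\sum_{i\le\ell}(g'_{k,i})^2$. Start from $x_0=z$. While $S_k=\{j:x_{k,j}\ge-\delta\}$ has at most $n$ elements, define
$$
t_k=\frac{\|(x_k)_+\|^2}{\chi_k^2(n-|S_k|+1)},\qquad
x_{k+1,j}=\begin{cases}\min\{x_{k,j},0\},&j\in S_k,\\ x_{k,j}+\sqrt{t_k}\,g_{k,j},&j\notin S_k.\end{cases}
\tag{3}
$$

**Proposition 1 (Exact reduction).** *For every $m,n,z$ and $\delta\ge0$, the processes $(c(y_k),\|y_{k+1}-y_k\|^2)$ and $(x_k,t_k)$ have the same law until the first time that $|S_k|>n$. Until then, the retained sets increase and the steps of (2) are mutually orthogonal.*

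The proof is in Appendix A.1. The same matrix $A$ is used at every step. The increments in (3) are nevertheless fresh, because each step is orthogonal to every direction in which the omitted rows have been observed.

### 3.2 Depth with and without a margin

The limit of (3) is a deterministic recursion. Let $Z\sim\nu$ and $g_0,g_1,\ldots\sim N(0,1)$ be independent. As long as $\alpha p_k<1$, define
$$
W_k=Z+\sum_{i<k}\sqrt{v_i}\,g_i,\qquad
p_k=\mathbb P\Big(\max_{i\le k}W_i\ge-\delta\Big),\qquad
v_k=\frac{\alpha\,\mathbb E\big[(W_k)_+^2;\ \max_{i<k}W_i<-\delta\big]}{1-\alpha p_k}.
\tag{4}
$$
An empty maximum is $-\infty$. We call $(\alpha,\nu,\delta)$ *subcritical* if the recursion is defined for all $k$ and $\alpha\sup_kp_k<1$.

For example, suppose that $\nu$ has density at most $D$ and $\alpha p_0\le1-2\eta$. The system is then subcritical whenever $\mathbb EZ_+^2$ is below a positive constant depending only on $\alpha,D,\eta$ (Appendix A.3).

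**Theorem 2 (Correction depth).** *Suppose Assumption P holds and $(\alpha,\nu,\delta)$ is subcritical. For each fixed $k$, we have $|S_k|/m\to p_k$ and $\|y_{k+1}-y_k\|^2\to v_k$ in probability. Moreover:*

*(a) If $\delta>0$, there is a constant $C$ such that, w.h.p., fewer than $n$ rows are ever retained and*
$$
\log^*n-C\le K_\delta\le\log^*n+C.
$$

*(b) If $\delta=0$, then $K_0-\dfrac{\log\log n}{\log(3/2)}$ is bounded in probability.*

Appendices A.2–A.4 contain the proof, apart from the lower bound in (a), which follows from Theorem 4.

### 3.3 Choice of the screening margin

We next locate the point at which a margin becomes too large. Call $z$ *$\omega$-quiet* for the margin $\delta$ if some finite $\beta\in(0,\delta]$ satisfies
$$
\#\{j:z_j\ge-\beta\}+\#\{j:|z_j+\delta|\le\beta\}+\frac{\|z_+\|^2}{\beta^2}\le\omega n.
\tag{5}
$$
The middle term is zero when $\delta=\infty$. Condition (5) says that the violation is small and that few values lie close to the bound or to the screening threshold. It still permits a number of violated constraints proportional to $n$.

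**Theorem 3 (Threshold in the number of retained rows).** *Fix $\alpha>1$ and $\eta,\theta\in(0,1)$. There is $\omega>0$ such that the following statements hold w.h.p., uniformly over $m\le\alpha n$, $\delta\in(0,\infty]$ and $\omega$-quiet $z$. Write $N=|S_0|$.*

*(a) If $N\le(1-\eta)n$, then $K_\delta\le\log^*n$, and $\|y_{K_\delta}-y_0\|^2$ is within a factor $1\pm\theta$ of $\|z_+\|^2/(n-N)$.*

*(b) If $N\ge(1+\eta)n$, then for all $k\ge0$,*
$$
\Big\|r(y_{k+1})-\Big(1-\frac nN\Big)r(y_k)\Big\|\le\theta\,\|r(y_k)\|.
$$

The proof is in Appendix B. In case (b), with $\theta$ small, an infeasible output never becomes exactly feasible. Reducing its violation by a factor $\tau$ takes order $(N/n)\log(1/\tau)$ steps, for fixed $\eta$. Rows that are far from active therefore increase the iteration count as well as the cost per iteration.

The theorem suggests choosing $\delta$ by a row count. The margin should be positive and should retain a fixed fraction of $n$ rows. That fraction should not be close to one, since the squared displacement in (a) grows like $1/(n-N)$.

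All three behaviors occur on the same instances. For $\nu=N(-a,1)$ with $a$ sufficiently large in terms of $\alpha$, Theorems 2 and 3 give the following.

| Margin | Method | Behavior |
|---|---|---|
| $\delta=0$ | Levenberg–Marquardt | feasible after $\log\log n/\log(3/2)+O(1)$ steps |
| $\delta=1$ | Screened HardNet++ | feasible after $\log^*n+O(1)$ steps |
| $\delta=\infty$ | HardNet++ | never exactly feasible, linear factor close to $1-n/m$ |

## 4. Optimality among Screening Methods

A *screening algorithm with budget $\kappa<1$* knows $z$ and has two ways to access $A$. It may read individual rows, at most $\kappa m$ in total. It may also evaluate the entire vector $c(y)$ at any point $y$. These operations may be interleaved adaptively, with arbitrary computation and randomization. Let $y_1,y_2,\ldots$ be the evaluated points, counting the output as one of them.

Subject to the budget, this class includes all margin and damping schedules, momentum, tightened bounds, and exact projection onto the rows read so far.

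**Theorem 4 (Lower bound for all screening algorithms).** *Suppose Assumption P holds, and fix $\kappa<1$. There is an integer $C$ such that every screening algorithm with budget $\kappa$ satisfies, w.h.p.,*
$$
\frac{\|r(y_k)\|^2}{m}\ge\frac1{\operatorname{tow}(k+C)}\qquad\text{for all }k\le\log^*n-C.
$$

The proof is in Appendix C. In the setting of Theorem 2(a), iteration (2) reads fewer than $n$ rows w.h.p. It therefore fits any budget $\kappa\in(1/\alpha,1)$, and its depth is optimal up to an additive constant.

## 5. Beyond Subcritical Gaussian Systems

### 5.1 Enforcement up to the feasibility threshold

A poor raw output may violate more than $n$ constraints, in which case no margin is subcritical. We handle this by reserving a block of coordinates for the final correction. The use of fresh coordinate blocks follows Kim and Roche (1998).

Write $A=[A^{(1)}\ A^{(2)}]$, where $A^{(2)}$ has $n_2=\lceil\eta n\rceil$ columns. The *two-phase layer* with parameters $(\eta,\gamma,k_1)$ proceeds as follows.

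1. Take $k_1$ unscreened steps (2) for the tightened constraints $c(y)+\gamma\mathbf 1\le0$, changing only the first block of coordinates.
2. Apply (2) to the original constraints with margin $\gamma/3$, changing only the second block.

For independent $Z\sim\nu$ and $g\sim N(0,1)$, define
$$
\alpha_c(\nu)=\sup_{R>0}\frac{R^2}{\mathbb E(Z+Rg)_+^2}.
$$

**Theorem 5 (The whole feasible range).** *Suppose Assumption P holds. If $\alpha<\alpha_c(\nu)$, there are constants $\eta,\gamma,k_1$ for which the two-phase layer is exactly feasible after at most $k_1+\log^*n$ steps w.h.p. If $\alpha>\alpha_c(\nu)$, the constraints are infeasible w.h.p.*

The threshold is a version of the capacity formula of Gardner (1988), and Appendix D derives it by Gaussian comparison as in Stojnic (2013). The new statement is the depth bound. The first phase uses every row, so Theorem 4 does not apply to this layer.

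### 5.2 Nonlinear constraints, damping and batches

Consider a batch of $B$ deterministic raw outputs $y_{i,0}$. Sample $i$ has continuously differentiable inequalities $c_{i,j}(y)\le0$ for $1\le j\le m$. The tuples of random functions $(c_{1,j},\ldots,c_{B,j})$ are independent across $j$, as when constraint $j$ comes from a scenario drawn after the prediction is made. The value and gradient of a constraint may be dependent. Further deterministic constraints, including equalities with their signed residuals, may be always retained.

We apply (1) with damping $\varepsilon\ge0$ and *cumulative union screening*: a row is retained for the whole batch, permanently, once some sample satisfies $c_{i,j}(y_{i,k})\ge-\delta$. Fix $\beta\in(0,\delta]$, $\omega\in(0,1]$, $M\ge0$ and $R,\sigma,\rho_0>0$. Let $\mathcal B_i$ be the ball of radius $R$ about $y_{i,0}$. Assume that, for all fixed $y,y'\in\mathcal B_i$ and $s\ge0$,
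$$
\mathbb P\big(c_{i,j}(y')-c_{i,j}(y)>s\|y'-y\|\big)\le2e^{-s^2/2}.
\tag{6}
$$

Let $\mathcal N$ consist of the always-retained rows and the rows with $c_{i,j}(y_{i,0})\ge-\delta-\beta$ for some $i$. Let $\mathcal G$ be the event that the following hold for every sample.

- The initial residual satisfies $\|r_i(y_{i,0})\|\le\rho_0\sqrt n$.
- For each set $S$ with $|S\setminus\mathcal N|\le\omega n$, the Jacobian $J_S$ is $M\sqrt n$-Lipschitz on $\mathcal B_i$ and satisfies $J_SJ_S^\top\succeq\sigma^2nI$ there.

**Theorem 6 (General local bound).** *Define $u_k=\sigma^2\beta^2/(8\rho_k^2)$ and*
$$
\rho_{k+1}=\Big(\frac{\varepsilon}{\sigma^2n}+\frac{M\rho_k}{2\sigma^2}+\frac{e^{-u_k}}{\sigma}\Big)\rho_k.
\tag{7}
$$
*Suppose that $\rho_1\le\rho_0/4$, $u_0\ge1$ and $2\rho_0\le\sigma R$. With probability at least $\mathbb P(\mathcal G)-5Bme^{-u_0}/(\omega n)$, all $i$ and $k$ satisfy*
$$
\|r_i(y_{i,k})\|\le\rho_k\sqrt n,\qquad\|y_{i,k}-y_{i,0}\|\le2\rho_0/\sigma.
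$$

The three terms in (7) come from damping, curvature and screening. The last is smaller than every power of $\rho_k$ as $\rho_k\to0$. With fixed parameters and $m=O(n)$, the event in Theorem 6 has these consequences.

- For affine constraints and $\varepsilon=0$, exact feasibility takes at most $\log^*n+O(1)$ steps, up to an additional failure probability $o(1)$.
- For affine constraints and fixed $\varepsilon>0$, any tolerance $n^{-p}$ is reached within $\log^*n+O(p+1)$ steps.
- For nonlinear constraints and $\varepsilon=0$, the bound $\rho_k$ converges quadratically from an initial value that does not depend on $n$.

Appendix E proves these statements. It also verifies the hypotheses for random sign matrices and for a family of nonconvex quadratic constraints.

## 6. Conclusion

For undamped steps on subcritical Gaussian affine systems, a fixed positive margin gives exact feasibility at depth $\log^*n+O(1)$. No algorithm that leaves a fixed fraction of the rows unread improves this by more than a constant. Near feasibility, the benefit is lost when the retained rows outnumber the variables.

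These results rely on randomness in the constraints, and they do not cover a fixed power network. The experiment of Goertzen et al. (2026b) always retains 463 rows for 344 variables. Theorem 3 suggests testing whether screening the generator and voltage limits as well would reduce the depth further.

## Appendix A. Proofs for the Correction Depth

### A.1 Proof of Proposition 1

Let $E_k$ be the row space of $A_{S_k}$, with $S_{-1}=\varnothing$ and $E_{-1}=\{0\}$. Let $\mathcal F_k$ record the earlier history, the rows in $S_{k-1}$, and the projections of all rows onto $E_{k-1}$. We prove the following by induction.

1. The point $y_k$ lies in $E_{k-1}$ and is $\mathcal F_k$-measurable.
2. The values $c_j(y_k)$ lie in $[-\delta,0]$ for $j\in S_{k-1}$.
3. Given $\mathcal F_k$, the projections onto $E_{k-1}^\perp$ of the rows outside $S_{k-1}$ are independent standard Gaussians in that space.

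These statements hold for $k=0$. They imply that $c(y_k)$ and $S_k\supseteq S_{k-1}$ are $\mathcal F_k$-measurable, and that $r=r(y_k)$ is supported on $I=S_k\setminus S_{k-1}$.

Let $X$ consist of the rows in $I$ projected onto $E_{k-1}^\perp$. If $|S_k|\le n$, then $X$ has full row rank almost surely. The system $A_{S_k}d=-r_{S_k}$ is equivalent to $d\perp E_{k-1}$ and $Xd=-r_I$. Its minimum-norm solution is
$$
d_k=-X^\top(XX^\top)^{-1}r_I\in E_k\cap E_{k-1}^\perp,\qquad\|d_k\|^2=r_I^\top(XX^\top)^{-1}r_I.
$$
By rotational invariance, we may compute the law of $\|d_k\|^2$ with $r_I$ along the first coordinate. The reciprocal of $[(XX^\top)^{-1}]_{11}$ is the squared distance from the first row of $X$ to the span of the others. It is chi-squared with $(n-|S_{k-1}|)-(|I|-1)=n-|S_k|+1$ degrees of freedom. This gives $t_k$.

The retained values become $\min\{c_j(y_k),0\}$. For $j\notin S_k$, the projections of the rows $a_j$ onto $E_{k-1}^\perp$ are independent of $X$. Given $\mathcal F_k$ and $X$, the increments $a_j^\top d_k$ are therefore independent $N(0,\|d_k\|^2)$ variables. The components of these rows in $E_k^\perp$ are independent of their components in $E_k\cap E_{k-1}^\perp$, which completes the induction. ∎

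### A.2 Termination from a small violation

**Lemma 7.** *For $\alpha\ge1$, $\eta\in(0,1/2)$ and $\theta>0$, there is $\rho>0$ with the following property. Suppose that $m\le\alpha n$, $0<\beta\le\delta$, and*
$$
\#\{j:x_{0,j}\ge-\delta-\beta\}\le(1-2\eta)n,\qquad\|(x_0)_+\|^2\le\rho\beta^2n.
$$
*Then w.h.p., uniformly over these data, the chain (3) has no positive entry after $\log^*n$ steps, retains at most $(1-\eta)n$ rows, and satisfies $\sum_{k\ge1}t_k\le\theta t_0$.*

*Proof.* The variable $e^{g^2/8}$ has mean $2/\sqrt3$ and finite variance. By Chebyshev's inequality, w.h.p. all $k\le\log n$ satisfy
$$
\sum_{j\le m}e^{g_{k,j}^2/8}\le2\alpha n,\qquad\chi_k^2(\lceil\eta n\rceil)\ge\frac{\eta n}2,\qquad\chi_k^2(n+1)\le2n.
\tag{8}
$$
We work on this event. If $g\ge a\ge0$, then $g^2\ge a^2+(g-a)^2$. Hence, for every $a\ge0$,
$$
\#\{j:g_{k,j}>a\}\le2\alpha ne^{-a^2/8},\qquad\sum_j(g_{k,j}-a)_+^2\le16\alpha ne^{-a^2/8}.
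\tag{9}
$$

If some $t_k$ vanishes, the chain is feasible and constant from then on. Otherwise put $u_k=\beta^2/(8t_k)$. By (8), $u_0\ge\eta/(16\rho)$, which can be made as large as needed. Assume inductively that $|S_i|\le(1-\eta)n$ and $u_i\ge8^iu_0$ for $i\le k$.

A row of $S_{k+1}$ that started below $-\delta-\beta$ must have $\sqrt{t_i}\,g_{i,j}>2^{-i-1}\beta$ for some $i\le k$. By (9), the number of such rows is at most
$$
2\alpha n\sum_{i\le k}e^{-4^{-i-1}u_i}\le2\alpha n\sum_{i\ge0}e^{-2^iu_0/4}\le\eta n.
$$
Thus $|S_{k+1}|\le(1-\eta)n$.

Only rows outside $S_k$ can be violated at time $k+1$, and they have $x_{k,j}<-\beta$. Taking $a=\beta/\sqrt{t_k}$ in (9) shows that at most $2\alpha ne^{-u_k}$ rows are violated, and that
$$\|(x_{k+1})_+\|^2\le16\alpha n\,t_ke^{-u_k}.$$
For large $u_0$, it follows that
$$
u_{k+1}\ge\frac{\eta}{32\alpha}u_ke^{u_k}\ge\max\{e^{u_k},8u_k\}.
$$
This closes the induction. Taking $u_0\ge\operatorname{tow}(2)$ gives $u_k\ge e^n$ at $k=\log^*n-1$, so no row is violated at the next step. Finally,
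$$\sum_{k\ge1}t_k\le2t_1\le(64\alpha/\eta)e^{-u_0}t_0\le\theta t_0. \qquad ∎$$

### A.3 The limiting recursion and the upper bound in Theorem 2(a)

Define $w_{k,j}=z_j+\sum_{i<k}\sqrt{t_i}\,g_{i,j}$. A row belongs to $S_k$ exactly when $\max_{i\le k}w_{i,j}\ge-\delta$, and
$$
(x_{k,j})_+=(w_{k,j})_+\,\mathbf 1\Big\{\max_{i<k}w_{i,j}<-\delta\Big\}.
$$
Suppose that $t_i\to v_i$ in probability for $i<k$. By the law of large numbers, the empirical law of $(w_{0,j},\ldots,w_{k,j})$ converges in probability to the law of $(W_0,\ldots,W_k)$, together with second moments. The functions above are continuous almost everywhere for this law, since $\nu$ is atomless. Therefore $|S_k|/m\to p_k$ and $t_k\to v_k$. Every $v_k$ is positive, because $v_0>0$ and $p_k<1$.

Choose $\eta>0$ with $\alpha p_k\le1-3\eta$ for all $k$. If $\sum_kv_k$ diverged, then $\limsup_kW_k=+\infty$ almost surely. This would give $p_k\to1$, which is impossible because $\alpha>1$. Hence $v_k\to0$.

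Now let $\delta>0$. For $k\ge1$, the density of $W_k$ is at most $(2\pi v_0)^{-1/2}$. We can therefore fix $\beta\in(0,\delta]$, independently of $k$, such that
$$\alpha\,\mathbb P(-\delta-\beta\le W_k\le-\delta)\le\eta/2.$$
For a sufficiently large constant $k_0$, the state $x_{k_0}$ satisfies the hypotheses of Lemma 7 w.h.p., with $2\alpha$ in place of $\alpha$. The Markov property gives $K_\delta\le k_0+\log^*n$, with fewer than $n$ rows retained. ∎

**A sufficient condition for subcriticality.** If $\nu$ has density at most $D$, so does each $W_k$. Integrating over $W_k<-\delta$ gives
$$p_{k+1}-p_k\le D\sqrt{v_k},\qquad v_{k+1}\le\frac{\alpha Dv_k^{3/2}}{1-\alpha p_{k+1}}.$$
Suppose that $\alpha p_0\le1-2\eta$ and that $v_0$ is small. Induction gives $v_{k+1}\le v_k/4$ and $\alpha(p_k-p_0)\le2\alpha D\sqrt{v_0}\le\eta$. This proves the criterion in Section 3.2.

### A.4 Proof of Theorem 2(b)

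Let $\delta=0$, keep $\eta$ as above, and fix $\zeta>0$. The events (8), with $2\alpha$ in place of $\alpha$, and $t_0\ge v_0/2$ hold w.h.p.

**One-step bounds.** For $k\ge1$ and $b>0$, let $\mathcal A$ be the event that $|S_k|\le n$, $t_0\ge v_0/2$ and $t_k\le b$. We claim that
$$
\mathbb E\big[|S_{k+1}\setminus S_k|;\mathcal A\big]\le C_1nb^{1/2},\qquad
\mathbb E\big[\|(x_{k+1})_+\|^2;\mathcal A\big]\le C_1nb^{3/2}.
\tag{10}
$$
Run (3) with row $j$ deleted and all other Gaussian variables unchanged. Its variances $t'_i$ are independent of $(g_{i,j})_i$. On $\{j\notin S_k\}$ they equal $t_i$ for $i\le k$, and
$$x_{k,j}=w':=z_j+\sum_{i<k}\sqrt{t'_i}\,g_{i,j}<0.$$
Given the deleted chain with $t'_0\ge v_0/2$, the density of $w'$ is at most $(\pi v_0)^{-1/2}$. Moreover,
$$
\int_{-\infty}^0\mathbb P(w+\sqrt t\,g\ge0)\,dw\le t^{1/2},\qquad\int_{-\infty}^0\mathbb E(w+\sqrt t\,g)_+^2\,dw\le t^{3/2}.
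$$
Summing over $j$ proves (10).

**Upper bound.** For a large constant $k_0$, set
$$b_0=2v_{k_0},\qquad b_{i+1}=\frac{2^{i+1}C_1}{\eta\zeta}\,b_i^{3/2}.$$
Taking logarithms shows that $b_i\le\exp(-L(3/2)^i)$, where $L\to\infty$ as $k_0\to\infty$. W.h.p., $t_{k_0}\le b_0$ and $|S_{k_0}|\le(1-2\eta)n$.

At step $k_0+i$, apply Markov's inequality to both bounds in (10), with $b=b_i$ and failure probability $\zeta2^{-i}$ for each. If $t_{k_0+i}\le b_i$, at most $2^iC_1nb_i^{1/2}/\zeta$ rows enter. For large $L$, these numbers sum to at most $\eta n$, and (8) then gives $t_{k_0+i+1}\le b_{i+1}$. At $i=\lceil\log\log n/\log(3/2)\rceil$, fewer than one row enters, so the chain terminates. The total failure probability is at most $4\zeta+o(1)$. Outside this failure event, the chain is always defined and $t_k\le1$ for $k\ge k_0$.

**Lower bound.** Say that $x_k$ is *$a$-dense* if at least $ans$ of its entries lie in $[-s,0)$ for every dyadic $s\in[n^{-1/3},1]$.

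At time $k_0-1$, a positive fraction of the rows are omitted and have values in a fixed bounded interval. Their next increments have variance tending to $v_{k_0-1}>0$. Chernoff's inequality shows that $x_{k_0}$ is $a_0$-dense w.h.p. for some constant $a_0>0$.

Suppose that $x_k$ is $a$-dense and $t=t_k\in[4n^{-2/3},1]$. At least $an\sqrt t/2$ entries then lie in $[-\sqrt t,0)$. Conditionally on the past, the following bounds hold, independently across rows.

- For $s\le\sqrt t$, each of these entries lands in $[-s,0)$ with probability at least $0.24\,s/\sqrt t$.
- For $s>\sqrt t$, each entry in $[-s,0)$ stays there with probability at least $\mathbb P(0<g<1/2)>0.19$.
- Each entry in $[-\sqrt t,0)$ lands in $[\sqrt t,\infty)$ with probability at least $\mathbb P(g\ge2)>1/50$.

Chernoff's inequality and (8) imply that $x_{k+1}$ is $(a/20)$-dense and $t_{k+1}\ge at^{3/2}/400$. During the first $3\log\log n$ steps, all the relevant means exceed $\sqrt n$, so the total failure probability is $o(1)$.

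Thus $\log(1/t_{k_0+i+1})\le\frac32\log(1/t_{k_0+i})+C(i+1)$, and hence $\log(1/t_{k_0+i})\le C'(3/2)^i$. The induction continues, with a nonzero violation, as long as $C'(3/2)^i\le\frac12\log n$. Therefore $K_0\ge\log\log n/\log(3/2)-C''$. Since $\zeta$ was arbitrary, part (b) follows. ∎

## Appendix B. Proof of Theorem 3

For (a), condition (5) gives $\#\{j:z_j\ge-\delta-\beta\}\le N+\omega n$. Lemma 7 applies for small $\omega$, with parameters $\eta/4$ and $\theta/2$. By orthogonality, $\|y_{K_\delta}\|^2=\sum_kt_k$. Also $t_0=\|z_+\|^2/\chi_0^2(n-N+1)$, and the denominator concentrates. This proves (a).

For (b), we may assume $\theta\le1/(2\alpha)$. Put $S=S_0$ and $h=n/N\in[1/\alpha,1/(1+\eta)]$. Define
$$\Sigma=A_S^\top A_S,\qquad\Gamma=A\Sigma^{-1}A^\top.$$
Let $D$ be diagonal, with entries $h$ on $S$ and $h/(1-h)$ outside $S$.

**Small principal submatrices.** Fix a unit vector $v$, with parts $v_1$ on $S$ and $v_2$ outside $S$. Then $A^\top v=A_S^\top v_1+\|v_2\|g$, where $g$ is a standard Gaussian vector independent of $A_S$. Therefore
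$$
v^\top\Gamma v=v_1^\top\Gamma_{SS}v_1+2\|v_2\|\,g^\top\Sigma^{-1}A_S^\top v_1+\|v_2\|^2g^\top\Sigma^{-1}g.
$$
The matrix $\Gamma_{SS}$ is a uniformly random projection of rank $n$. The first term thus has the law of $\|v_1\|^2\chi_n^2/(\chi_n^2+\chi_{N-n}^2)$, where subscripts here denote degrees of freedom. As in Appendix A.1, the last term has the law of $\|v_2\|^2\chi_n^2/\chi_{N-n+1}^2$. The middle term is conditionally centered Gaussian with variance at most $4\|\Sigma^{-1}\|$. This variance is $O(1/n)$ outside an exponentially small event.

Consequently, for every $\zeta>0$,
$$\mathbb P\big(|v^\top(\Gamma-D)v|>\zeta\big)\le Ce^{-cn}.$$
Take a $1/4$-net of the unit sphere on each support of size $\lfloor\omega'n\rfloor$. For small $\omega'$, these nets have at most $e^{cn/2}$ points in total. Hence w.h.p.
$$
\|(\Gamma-D)_{TT}\|\le2\zeta\qquad\text{for all }|T|\le\omega'n.
\tag{11}
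$$
Gaussian singular-value bounds also give $\|\Gamma\|\le C$ w.h.p.

**Nearby retained sets.** Let $|S'\triangle S|\le\omega'n$. Define $\Sigma',\Gamma',D'$ from $S'$ in the same way, keeping the value of $h$. For small $\zeta$, inequality (11) gives
$$
\Sigma'\succeq\big(1-\|\Gamma_{S\setminus S',S\setminus S'}\|\big)\Sigma\succeq\tfrac12(1-h)\Sigma.
$$
Thus $\|\Gamma'\|\le C_2$, where $C_2$ depends only on $\alpha$ and $\eta$.

Let $T\supseteq S'\triangle S$ with $|T|\le\omega'n$, and put $E=\operatorname{diag}(\mathbf 1_{S'}-\mathbf 1_S)$. On $T\times T$, the resolvent identity gives $\Gamma-\Gamma'=\Gamma E\Gamma'$, and direct substitution gives $D-D'=DED'$. These identities imply, on $T\times T$,
$$
(I+DE)(\Gamma'-D')=(\Gamma-D)(I-E\Gamma').
$$
The diagonal entries of $I+DE$ are at least $1-h$. Choosing $\zeta$ small therefore ensures
$$
\|(\Gamma'-D')_{TT}\|\le\frac{2\zeta(1+C_2)}{1-h}\le\theta.
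\tag{12}
$$

**The trajectory.** Write $r_k=r(y_k)$ and $T_k=(S_k\triangle S)\cup\operatorname{supp}r_k$. Assume inductively that $|T_i|\le\omega'n/2$ for $i\le k$, and that the claimed estimate holds before step $k$. The size bound holds at $k=0$ by (5). With $S'=S_k$, the update reads
$$c(y_{k+1})=c(y_k)-\Gamma'r_k.$$
The earlier residuals contract by a factor at most $1-1/(2\alpha)$, so
$$\|c(y_{k+1})-z\|\le C_2\sum_{i\le k}\|r_i\|\le2\alpha C_2\|z_+\|.$$

Each row in $T_{k+1}$ is either counted in one of the first two terms of (5) or has moved by more than $\beta$. For small $\omega$, it follows that
$$|T_{k+1}|\le(1+4\alpha^2C_2^2)\omega n\le\omega'n/2.$$
Apply (12) with $T=T_k\cup T_{k+1}$. On $T$, we obtain $c(y_{k+1})=c(y_k)-hr_k+e$ with $\|e\|\le\theta\|r_k\|$. The positive-part map is nonexpansive, and $(c(y_k)-hr_k)_+=(1-h)r_k$. Both residuals vanish outside $T$, so the estimate holds at step $k$. ∎

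## Appendix C. Proof of Theorem 4

We orthogonalize the queries, as is usual in matrix-query lower bounds (Simchowitz et al., 2018). At evaluation $k$, choose a unit vector $q_k$ orthogonal to $U_{k-1}=\operatorname{span}(q_1,\ldots,q_{k-1})$ such that $y_k\in U_k$, and reveal $Aq_k$. This determines $c(y_k)$.

Every operation reveals orthogonal Gaussian coordinates chosen from the past. By induction, just before evaluation $k$, the projections of the unread rows onto $U_{k-1}^\perp$ are conditionally independent standard Gaussians. Their values $g_j=a_j^\top q_k$ are therefore conditionally independent $N(0,1)$ variables.

We bound the violation on the whole subspace $U_k$. Put
$$
\Lambda(y)=\sqrt{1+\|y\|^2},\qquad b_k=\inf_{y\in U_k}\frac{\|r(y)\|^2}{m\Lambda(y)^2}.
$$
Assumption P bounds $b_0$ away from zero. It also gives $\|[z\ A]\|\le G\sqrt m$ w.h.p. for a constant $G\ge1$.

Suppose that $b_{k-1}\ge b$ for a deterministic $b\in(0,1]$, and let $\theta=\sqrt b/(2G)$. Write $y\in U_k$ as $y=u+sq_k$ with $u\in U_{k-1}$.

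**Case $|s|\le\theta\Lambda(u)$.** The new component is too short to remove the old violation:
$$\|r(y)\|\ge\|r(u)\|-G\sqrt m\,|s|\ge\tfrac12\sqrt{mb}\,\Lambda(u).$$
Since $\Lambda(y)^2\le2\Lambda(u)^2$, the ratio defining $b_k$ is at least $b/8$.

**Case $|s|>\theta\Lambda(u)$.** Here the new component violates unread rows. Let $G_1=G\sqrt{2/(1-\kappa)}$. Since $\|c(u)\|\le G\sqrt m\,\Lambda(u)$, the set
$$
I(u)=\{j\text{ unread}:c_j(u)\ge-G_1\Lambda(u)\}
$$
has at least $(1-\kappa)m/2$ elements.

Each $I(u)$ is cut out by a halfspace from the points $(z_j,a_j^\top q_1,\ldots,a_j^\top q_{k-1})\in\mathbb R^k$. By Sauer's lemma, there are at most $(m+1)^{k+1}$ such sets. They are all determined before the $g_j$ are revealed.

Put $a=1+G_1/\theta$. By Hoeffding's inequality, for both signs, every such set $I$ contains at least $|I|\,\mathbb P(g\ge a)-m^{2/3}$ rows with $\pm g_j\ge a$. The failure probability is at most $2(m+1)^{k+1}e^{-2m^{1/3}}$.

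For the sign of $s$, each of these rows satisfies $c_j(y)\ge-G_1|s|/\theta+a|s|=|s|$. Also $s^2/\Lambda(y)^2\ge\theta^2/2$.

**Iteration.** The two cases give
$$
b_k\ge\min\Big\{\frac b8,\ \frac{\theta^2}2\Big(\frac{1-\kappa}2\,\mathbb P(g\ge a)-m^{-1/3}\Big)\Big\}.
$$
We have $a^2=O(1/b)$. The Gaussian tail lower bound therefore provides a constant $C_3\ge1$ such that
$$b_k\ge e^{-C_3/b}\qquad\text{whenever}\qquad e^{-C_3/b}\ge m^{-1/3}.$$

Choose a constant $\ell$ with $2C_3/\operatorname{tow}(\ell)\le\min\{1,b_0\}$. For $T\ge2C_3$, we have $e^{-T/2}\ge2C_3e^{-T}$. Induction now gives
$$b_k\ge\frac{2C_3}{\operatorname{tow}(k+\ell)}$$
as long as $\operatorname{tow}(k+\ell)\le m^{2/3}$. This condition holds when $k+\ell\le\log^*n-2$. The failure probabilities sum to $o(1)$, which proves the theorem with $C=\ell+2$. ∎

## Appendix D. Proof of Theorem 5

We use Gordon's inequality in the following form (Thrampoulidis et al., 2015). Let $\mathcal U,\mathcal V$ be compact, let $\psi$ be continuous, and let $X,g,g'$ have independent standard Gaussian entries. For every real $b$,
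$$
\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{v^\top Xu+\psi(u,v)\}<b\Big)
\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{\|u\|g^\top v+\|v\|g'^\top u+\psi(u,v)\}\le b\Big).
\tag{13}
$$
Let $\mathcal L$ be the set of nonnegative unit vectors in $\mathbb R^m$.

**Feasibility in the first block.** If $\alpha<\alpha_c$, continuity gives $R,\gamma,\eta>0$ such that
$$\alpha\,\mathbb E(Z+\gamma+Rg)_+^2<(1-\eta)R^2.$$
Apply (13) with $X=A^{(1)\top}$, $\mathcal U=\mathcal L$, $\mathcal V$ the sphere of radius $R$, and $\psi=-u^\top(z+\gamma\mathbf 1)$. The min–max value on the right is at least
$$R\|g\|-\|(z+\gamma\mathbf 1-Rg')_+\|,$$
which is positive w.h.p. Hence w.h.p. $\lambda^\top(z+\gamma\mathbf 1)\le R\|A^{(1)\top}\lambda\|$ for every $\lambda\ge0$. By the minimax theorem, there is $y^\star$ with $\|y^\star\|\le R$ and
$$x^\star:=z+\gamma\mathbf 1+A^{(1)}y^\star\le0.$$

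**First phase.** Let $H$ be the orthogonal projection onto the range of $A^{(1)}$. The tightened constraint values obey $x_{k+1}=x_k-H(x_k)_+$. Since $x_{k+1}\le(I-H)(x_k)_+$ componentwise, $\|(x_k)_+\|$ is nonincreasing. Since $x_k-x^\star$ lies in the range of $H$,
$$
\|x_{k+1}-x^\star\|^2=\|x_k-x^\star\|^2-2(x_k)_+^\top(x_k-x^\star)+\|H(x_k)_+\|^2\le\|x_k-x^\star\|^2-\|(x_k)_+\|^2.
$$
Therefore $\|(x_{k_1})_+\|^2\le\|A^{(1)}y^\star\|^2/k_1\le Cn/k_1$ w.h.p.

**Second phase.** The untightened values $z'=x_{k_1}-\gamma\mathbf 1$ are independent of $A^{(2)}$. They satisfy
$$\|z'_+\|^2\le\frac{Cn}{k_1},\qquad\#\{j:z'_j\ge-2\gamma/3\}\le\frac{9Cn}{k_1\gamma^2}.$$
For a sufficiently large constant $k_1$, Proposition 1 and Lemma 7 apply in dimension $n_2$ with $\delta=\beta=\gamma/3$. The second phase thus terminates within $\log^*n$ steps w.h.p.

**Infeasibility.** Letting $R\to\infty$ shows that $\alpha_c\ge2$. If $\alpha>\alpha_c$, the continuous function
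$$F(a)=\Big(\alpha\,\mathbb E\big(\sqrt{1-a^2}\,Z+ag\big)_+^2\Big)^{1/2}-a$$
is therefore positive on $[0,1]$.

Apply (13) with $X=A$, $\mathcal U$ the unit ball, $\mathcal V=\mathcal L$, and $\psi=\sqrt{1-\|u\|^2}\,v^\top z$. The min–max value on the right, divided by $\sqrt n$, converges in probability to $\min F>0$. Here convergence is uniform in $a=\|u\|$, because the normalized expression is Lipschitz in $(a,\sqrt{1-a^2})$ with a constant that is bounded w.h.p. The value on the left is thus positive w.h.p. A feasible $y$ would make it nonpositive, through the choice $u=y/\sqrt{1+\|y\|^2}$. ∎

## Appendix E. Proof of Theorem 6 and Examples

Put $\ell_k=\rho_k/\sigma$, so that $u_k=\beta^2/(8\ell_k^2)$. The factor in (7) increases with $\rho_k$. Hence $\rho_k\le4^{-k}\rho_0$ and $u_k\ge16^ku_0$. When $\varepsilon=0$, we use the pseudoinverse, so the iteration is always defined.

**Increments of omitted constraints.** Let $\mathcal A_{ijk}$ be the event that $j\notin S_k$, that $y_{i,k},y_{i,k+1}\in\mathcal B_i$, and that $\|y_{i,k+1}-y_{i,k}\|\le\ell_k$. Define
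$$\Delta_{ijk}=\mathbf 1_{\mathcal A_{ijk}}\big(c_{i,j}(y_{i,k+1})-c_{i,j}(y_{i,k})\big).$$
Run the batch with constraint $j$ deleted. This run is independent of constraint $j$. Because screening is cumulative, it agrees with the original run through time $k+1$ whenever $j\notin S_k$. Conditioning on the deleted run and applying (6) gives, for $s\ge0$,
$$
\mathbb P(\Delta_{ijk}>s)\le2e^{-s^2/(2\ell_k^2)}.
\tag{14}
$$

Let $X_{ik}=\sum_j(\Delta_{ijk}-\beta)_+^2$, and let $Y$ count the triples $(i,j,k)$ with $\Delta_{ijk}>2^{-k-1}\beta$. From (14),
$$
\mathbb EX_{ik}\le4m\ell_k^2e^{-4u_k},\qquad\mathbb EY\le2Bm\sum_ke^{-4^ku_0}\le3Bme^{-u_0}.
$$
By Markov's inequality, outside an event of probability at most $5Bme^{-u_0}/(\omega n)$,
$$
Y\le\omega n,\qquad X_{ik}\le n\ell_k^2e^{-2u_k}\quad\text{for all }i,k.
\tag{15}
$$

**Induction on $\mathcal G$ and (15).** Suppose that the residual bound holds at time $k$ and that every earlier step $l$ had length at most $\ell_l$. A row in $S_k\setminus\mathcal N$ must have risen by more than $\beta$ for some sample while it was omitted. It therefore contributes to $Y$, so $|S_k\setminus\mathcal N|\le\omega n$.

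The rank condition now bounds step $k$ by $\ell_k$. Since $\sum_l\ell_l\le2\rho_0/\sigma\le R$, the next iterate stays in $\mathcal B_i$. On the retained rows, Taylor's theorem gives
$$
c_i(y_{i,k+1})=c_i(y_{i,k})-r_i(y_{i,k})+e,\qquad
\|e\|\le\sqrt n\Big(\frac{\varepsilon\rho_k}{\sigma^2n}+\frac{M\ell_k^2}2\Big).
$$
The vector $c_i-r_i$ satisfies the bounds, so the residual on these rows has norm at most $\|e\|$. The omitted rows had slack greater than $\delta\ge\beta$, so their residual has norm at most $\sqrt{X_{ik}}$. Adding the two bounds gives (7). ∎

**Consequences.** If $M=0$, then $u_{k+1}\ge\sigma^2u_ke^{2u_k}/4$ as long as the screening term in (7) is at least the damping term. After a constant number of steps, this implies $u_{k+1}\ge e^{u_k}$.

For fixed $\varepsilon>0$, the damping term therefore dominates within $\log^*n+O(1)$ steps. Each later step multiplies $\rho_k$ by $O(1/n)$.

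For $\varepsilon=0$, we reach $u_k\ge n$ within the same number of steps. The next step satisfies all retained rows exactly. By (14), it violates an omitted row with probability at most $2Bme^{-4n}$.

For $M>0$ and $\varepsilon=0$, recursion (7) gives $\rho_{k+1}\le C\rho_k^2$.

**Examples.** Take $B=1$, $y_0=0$, $m\le\alpha n$ and $c_j(y)=z_j+a_j^\top y$, where the entries of $a_j$ are independent uniform signs. Suppose that $|\mathcal N|\le(1-\eta)n$ and $\|z_+\|\le\rho_0\sqrt n$. Hoeffding's inequality gives (6).

By Rudelson and Vershynin (2009), there are $\sigma,c>0$ depending only on $\eta$ such that any fixed set of at most $(1-\eta/2)n$ such rows has least singular value at least $\sigma\sqrt n$, with probability at least $1-2e^{-cn}$. For small $\omega$, a union bound over the choices of $\omega n$ additional rows gives $\mathbb P(\mathcal G)\to1$.

For a nonconvex example, add $y^\top Q_jy$ to $c_j$, where the $Q_j$ are independent matrices with independent standard Gaussian entries. On the ball of radius $R$, the increment of this term is Gaussian with standard deviation at most $2R\|y'-y\|$. A net argument gives, w.h.p.,
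$$\sup_{\|\lambda\|=\|u\|=\|v\|=1}\sum_j\lambda_j\,u^\top Q_jv=O(\sqrt n).$$
The Jacobian is thus $M\sqrt n$-Lipschitz for a constant $M$. Choosing $R\le\sigma/(2M)$ preserves the rank condition with $\sigma/2$ in place of $\sigma$. After rescaling the constraints by a constant, (6) holds as well, and $\mathbb P(\mathcal G)\to1$ with parameters independent of $n$.
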